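# A square-root law for the control parameters of an anchored composite extragradient-like algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's composite algorithm for an inverse-strongly monotone mapping and a strictly pseudocontractive mapping. We take a fixed anchor, weights $c/(n+c)$ with $c>1/2$, and variable step lengths in compact subintervals of their open admissible ranges. Suppose that the total variation of the control parameters after time $n$ is $O(n^{-1/2})$. We prove that the iterates then have uniformly bounded quadratic variation in every Hilbert space. For order-preserving steps on $L^2$, they also satisfy a maximal inequality and converge almost everywhere. The rate is sharp: if the ratio of the two step lengths is monotone and does not converge at the rate $O(n^{-1/2})$, then both the variation bound and almost everywhere convergence fail for suitable mappings.

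*2020 Mathematics Subject Classification.* 47H09, 47H25, 47J20, 47J25.

*Key words and phrases.* Composite extragradient-like algorithm, control conditions, nonlinear ergodic theorem, maximal inequality, quadratic variation.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:H\to H$, let $VI(C,A)$ consist of the points $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. We assume that $A$ is *$\alpha$-inverse-strongly monotone* and that $T:H\to H$ is *$k$-strictly pseudocontractive*. This means that $\alpha>0$, $0\le k<1$, and
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,$$
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 .$$

The problem is to find a point of $\Omega=VI(C,A)\cap Fix(T)$. For nonexpansive $T$, Iiduka and Takahashi [8] solved it by the anchoring method of Halpern [7]. Jung [10] treated strict pseudocontractions by the algorithm
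$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)S_nx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n,\end{cases}\tag{1.1}$$
where $V$ is Lipschitzian, $F$ is Lipschitzian and strongly monotone, and
$$S_n=T_nP_C(I-\lambda_nA),\qquad T_n=k_nI+(1-k_n)T .$$
His strong convergence theorem requires finiteness of the tails
$$\Delta_n=\sum_{j\ge n}\big(|\lambda_{j+1}-\lambda_j|+|k_{j+1}-k_j|+|\beta_{j+1}-\beta_j|\big),\tag{1.2}$$
but no rate of decay.

Strong convergence does not say how often the iterates can make a large move. When $H=L^2$, it also does not say whether their values converge. For linear ergodic averages, which are special anchored iterations, both questions have classical answers: the quadratic variation inequality of Jones, Ostrovskii and Rosenblatt [9], and the pointwise theorem of Akcoglu [1].

For nonlinear mappings, Krengel [13] showed that Cesàro averages can diverge pointwise. Lin and Wittmann [15] and Wittmann [17] obtained pointwise theorems for anchored averages of a single order-preserving mapping, under hypotheses that include positive homogeneity. For hybrid steepest descent and viscosity methods, Körnlein [12] and Kohlenbach and Pinto [11] obtained rates of metastability. Such rates are in general weaker than bounds on the number of jumps; see [2].

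In (1.1), two mappings act with step lengths $\lambda_n$ and $1-k_n$ that vary independently. In this paper, we determine how fast such parameters must settle. We work mainly with the anchored case $\mu F=I$, $\gamma V\equiv u$, which contains the minimum-norm algorithms of [10]. We take $\alpha_n=c/(n+c)$ with $c>1/2$, and keep $\lambda_n$ and $k_n$ in compact subintervals of $(0,2\alpha)$ and $(k,1)$.

If $\Delta_n=O(n^{-1/2})$, we obtain a quadratic variation inequality. If, in addition, the $S_n$ are order-preserving on $L^2$, we obtain dominated almost everywhere convergence (Theorem 3.2). If $\lambda_n/(1-k_n)$ is monotone and does not converge at this rate, both conclusions fail for suitable data (Theorem 3.3). Thus the control conditions of [10] imply neither conclusion.

The exponent has a simple explanation. At time $n$, the two steps can each have size $n^{-1/2}$ and still cancel to order $1/n$. Changing their ratio by $\delta$ releases a velocity $\delta n^{-1/2}$, which acts for about $n$ iterations.

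Comparison with a dyadic sequence is a method of linear ergodic theory [6, 9]. We combine it with restarts from Browder's path [5], an energy identity of the kind used by Lieder [14], and a slowly varying majorant modeled on Tao's frequency envelopes [16]. The test functions in Lemma 2.3 are related to those used for Bellman equations by Brézis and Evans [4].

## 2. Preliminaries and lemmas

For $x,y\in H$ and real $t,t'$, expansion gives
$$2\langle tx-t'y,x-y\rangle=(t+t')\|x-y\|^2+(t-t')(\|x\|^2-\|y\|^2),\tag{2.1}$$
$$\|tx-t'y\|^2=tt'\|x-y\|^2+(t-t')(t\|x\|^2-t'\|y\|^2).\tag{2.2}$$
If $H'$ is another Hilbert space and $(U,D):H\to H\oplus H'$ is nonexpansive, then
$$\|Dx-Dy\|^2\le 2\langle (I-U)x-(I-U)y,x-y\rangle.\tag{2.3}$$
Indeed, the right side is at least $\|x-y\|^2-\|Ux-Uy\|^2$.

The *quadratic variation* of a finite or infinite sequence $f=\{f_n\}$ is the seminorm
$$\mathcal V(f)=\sup_{n_0<\dots<n_N}\Big(\sum_{i<N}\|f_{n_{i+1}}-f_{n_i}\|^2\Big)^{1/2}.$$
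We say that $f$ *makes $N$ jumps of size $\delta$* if there are $n_0<\dots<n_N$ with $\|f_{n_{i+1}}-f_{n_i}\|\ge\delta$ for all $i<N$. In that case $N\delta^2\le\mathcal V(f)^2$.

By $L^2$ we mean the real $L^2$ space of any measure. A mapping $U$ on $L^2$ is *order-preserving* if $x\le y$ implies $Ux\le Uy$.

**Lemma 2.1** ([3, 5]). *Let $U:H\to H$ be nonexpansive with $Fix(U)\ne\emptyset$, and let $u\in H$.*

(i) *For $t>0$, the equation $z-Uz+t(z-u)=0$ has a unique solution $z(t)$, and $z(t)\to P_{Fix(U)}u$ as $t\to0$.*

(ii) *If $w_n\rightharpoonup w$ and $w_n-Uw_n\to0$, then $Uw=w$.*

The next fact is also standard.

**Lemma 2.2.** *The projection onto a nonempty closed convex sublattice of $L^2$ is order-preserving.*

*Proof.* Let $x\le y$ have projections $p,r$, and put $w=(p-r)^+$. The sublattice contains $p-w$ and $r+w$. Hence $\langle p-x,w\rangle\le0$ and $\langle y-r,w\rangle\le0$. Adding these gives $\|w\|^2\le0$. □

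**Lemma 2.3.** *In Lemma 2.1, let $H=L^2$ and let $U$ be order-preserving. Put $q=P_{Fix(U)}u$. If $t_i\downarrow0$, then $z(t_i)\to q$ almost everywhere and*
$$\big\|\sup_i|z(t_i)-q|\big\|\le4\|u-q\|.$$

*Proof.* By translation, assume $q=0$. Fix $0=s_0<s_1<\dots<s_N$, and consider the contractions
$$Q_ix=\frac{s_iu+Ux}{1+s_i}\qquad(1\le i\le N).$$
For $y=(y_1,\dots,y_N)\in H^N$, define $\Psi(y)$ pointwise as follows. Take the least nondecreasing concave function on $[0,\infty)$ that vanishes at $0$ and is at least $Q_iy_i$ at each $s_i$, and record its values at $s_1,\dots,s_N$.

Each value is a maximum of finitely many fixed convex combinations of $0,Q_1y_1,\dots,Q_Ny_N$. Thus $\Psi$ maps $H^N$ into its positive cone and preserves order. In particular, the iterates $y^l=\Psi^l(0)$ increase with $l$.

Fix $l\ge1$, write $y=y^l$, and put $y_0=0$ and
$$m_i=\frac{y_i-y_{i-1}}{s_i-s_{i-1}},\qquad m_{N+1}=0,\qquad r_i=y_i-Uy_i+s_i(y_i-u).$$
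The slopes $m_i$ are nonincreasing in $i$. Where $m_i>m_{i+1}$, minimality of the majorant gives $y_i=Q_iy_i^{l-1}\le Q_iy_i$, that is, $r_i\le0$. Since $r_0=0$, the monotonicity of $I-U$ and (2.1) give
$$\begin{aligned}0&\ge2\sum_{i=1}^N\langle r_i,m_i-m_{i+1}\rangle=2\sum_{i=1}^N\langle r_i-r_{i-1},m_i\rangle\\&\ge\sum_{i=1}^N\big(\|y_i-u\|^2-\|y_{i-1}-u\|^2\big)=\|y_N\|^2-2\langle u,y_N\rangle .\end{aligned}$$

We also have $y_N\le Uy_N+s_Nu^+$. This is clear where $y_N=0$. At any other point, take the last $i$ with $m_i>0$. There $y_N=y_i$ and $r_i\le0$, while $Uy_i\le Uy_N$.

The functions $y_N^l$ are bounded in norm, so they increase to some $Y\in H$. Since $y_N^l\ge y_i^l\ge Q_i^l(0)\to z(s_i)$, we get
$$Y\ge\max_i z(s_i)^+,\qquad \|Y\|^2\le2\langle u,Y\rangle,\qquad Y\le Z:=UY+s_Nu^+ .$$
In particular, $\|Y\|\le2\|u\|$. As $0\le Y\le Z$,
$$\|Z-Y\|^2\le\|Z\|^2-\|Y\|^2\le(4s_N+s_N^2)\|u\|^2 .$$

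Hence $Y-UY\to0$ along any sequence of finite sets whose largest elements tend to $0$. Every weak cluster point $p$ of these $Y$ is a fixed point, so $\langle u,p\rangle\le0$. It follows that $\|Y\|\to0$.

By monotone convergence, $\|\sup_{i\ge j}z(t_i)^+\|$ is at most $2\|u\|$ and tends to $0$ as $j\to\infty$. Applying this to $x\mapsto-U(-x)$ and $-u$ handles the negative parts. □

**Lemma 2.4.** *If a finite sequence satisfies $\max\|f_n\|\le\sigma$ and $\sum\|f_{n+1}-f_n\|\le\Lambda$, then $\mathcal V(f)^2\le2\sigma\Lambda$. In $L^2$, we also have $\|\max|f_n|\|^2\le\sigma^2+2\sigma\Lambda$.*

*Proof.* Every increment has norm at most $2\sigma$, which proves the first claim. For the second, bound $\max f_n^2$ by the square of the first term plus $\sum|f_{n+1}-f_n|\,|f_{n+1}+f_n|$, and integrate. □

Fix compact intervals $[\lambda',\lambda'']\subset(0,2\alpha)$ and $[k',k'']\subset(k,1)$. For $p=(\lambda,h)$ in their product, put
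$$S_p=(hI+(1-h)T)P_C(I-\lambda A).$$
For $\pi=(p,\beta,\tilde p)$, with $\tilde p$ in the same product and $\beta\in[0,1]$, put
$$W_\pi=(1-\beta)I+\beta S_p,\qquad U_\pi=S_{\tilde p}W_\pi .$$
In the next lemma, $\lesssim$ denotes an inequality up to a constant depending only on $\alpha$, $k$ and the two intervals.

**Lemma 2.5.** *Suppose $\Omega\ne\emptyset$. Then $Fix(U_\pi)=\Omega$. Moreover, there are mappings $D_\pi:H\to H^4$, vanishing on $\Omega$, such that $\widehat U_\pi=(U_\pi,D_\pi)$ is nonexpansive and*
$$\|\widehat U_{\pi'}x-\widehat U_\pi x\|\lesssim|\pi'-\pi|\,\|D_\pi x\|,\qquad \|x-W_\pi x\|\lesssim\|D_\pi x\|.$$

*Proof.* Write $J_\lambda=P_C(I-\lambda A)$ and $T^h=hI+(1-h)T$. The hypotheses on $A,T$ and the firm nonexpansiveness of $P_C$ give
$$\|J_\lambda x-J_\lambda y\|^2+\Big(1-\frac\lambda{2\alpha}\Big)\|(I-J_\lambda)x-(I-J_\lambda)y\|^2\le\|x-y\|^2,$$
$$\|T^hx-T^hy\|^2+(1-h)(h-k)\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2 .$$
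For a sufficiently small fixed $c_0>0$, set
$$E_px=c_0\big(x-J_\lambda x,\ (I-T)J_\lambda x\big).$$
Then $(S_p,E_p)$ is nonexpansive, the zero set of $E_p$ is $\Omega$, and $\|x-S_px\|\lesssim\|E_px\|$.

For $s>0$, the characterization of the projection gives
$$J_\lambda x=P_C\big(x-s\lambda Ax+(1-s)(J_\lambda x-x)\big).$$
Thus $\|J_{s\lambda}x-J_\lambda x\|\le|1-s|\,\|x-J_\lambda x\|$. Since $T$ is Lipschitzian,
$$\|(S_{p'},E_{p'})x-(S_p,E_p)x\|\lesssim|p'-p|\,\|E_px\|.\tag{2.4}$$

Define $D_\pi x=(\beta E_px,\ E_{\tilde p}W_\pi x)$. By convexity,
$$\|W_\pi x-W_\pi y\|^2+\beta\|E_px-E_py\|^2\le\|x-y\|^2,$$
so $\widehat U_\pi$ is nonexpansive. Also $\|x-W_\pi x\|\lesssim\|D_\pi x\|$. By (2.4),
$$\|E_px\|\lesssim\|E_{\tilde p}x\|\le\|E_{\tilde p}W_\pi x\|+\|x-W_\pi x\|\lesssim\|D_\pi x\|.$$
Changing $\pi$ to $\pi'$ therefore changes $W_\pi x$ and $\beta E_px$ by $\lesssim|\pi'-\pi|\|D_\pi x\|$. Applying (2.4) at $W_\pi x$ gives the same bound for the remaining components of $\widehat U_\pi x$.

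Clearly $\Omega\subset Fix(U_\pi)$. If $U_\pi x=x$, comparison with a point of $\Omega$ gives $D_\pi x=0$. Hence $E_px=0$ and $x\in\Omega$. □

## 3. Main results

The following assumptions and notation apply throughout this section:

- $H,C,A,T,S_n$ are as in Section 1, and $\Omega\ne\emptyset$;
- $\lambda_n\in[\lambda',\lambda'']\subset(0,2\alpha)$, $k_n\in[k',k'']\subset(k,1)$, and $\beta_n\in[0,1]$;
- $\alpha_n=c/(n+c)$, where $c>1/2$;
- $\Delta_n$ is given by (1.2), and $\theta_n=\lambda_n/(1-k_n)$.

On $L^2$, Lemma 2.2 shows that every $S_n$ is order-preserving if $C$ is a sublattice and the mappings $I-\lambda''A$ and $k'I+(1-k')T$ are order-preserving. Obstacle constraints are the basic examples of such sets $C$.

**Algorithm 3.1.** Given $u,x_1\in H$, set
$$y_n=\alpha_nu+(1-\alpha_n)S_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\tag{3.1}$$
We write $q=P_\Omega u$ and $R=\|u-q\|+\|x_1-q\|$.

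When $\Delta_1<\infty$, let $S$ and $\beta$ be the limits of $S_n$ and $\beta_n$, and put $U=S((1-\beta)I+\beta S)$. For $s>0$, let $z_s=z(c/s)$ be the path of Lemma 2.1 for this $U$.

**Theorem 3.2.** *Suppose $\Delta_n\le K/\sqrt n$ for all $n$. There is a constant $M$, depending only on $c,K,\alpha,k$ and the two parameter intervals, for which Algorithm 3.1 has the following properties.*

(i) *The sequence $\{x_n\}$ converges strongly to $q$, and $\mathcal V(\{x_n\})\le MR$.*

(ii) *If $H=L^2$, then*
$$\sum_{i\ge0}\Big\|\max_{2^i\le n<2^{i+1}}|x_n-z_{2^i}|\Big\|^2\le M^2R^2 .$$

(iii) *If $H=L^2$ and every $S_n$ is order-preserving, then $x_n\to q$ almost everywhere and*
$$\big\|\sup_n|x_n-q|\big\|\le MR .$$

*Proof.* Implied constants have the same dependence as $M$. We may assume $R>0$.

Put $\lambda_0=\lambda_1$, $k_0=k_1$ and $\beta_0=0$. Apply Lemma 2.5 to
$$\pi_n=\big((\lambda_{n-1},k_{n-1}),\ \beta_{n-1},\ (\lambda_n,k_n)\big)$$
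and to its limit. We obtain nonexpansive mappings $\widehat U_n=(U_n,D_n)$ and $\widehat U=(U,D)$, and numbers $\delta_n\ge0$, such that
$$\|\widehat U_{n+1}x-\widehat U_nx\|\le\delta_n\|D_nx\|,\qquad\sum_{j\ge n}\delta_j\lesssim n^{-1/2},\tag{3.2}$$
$$\|\widehat U_nx-\widehat Ux\|\lesssim n^{-1/2}\|Dx\|.\tag{3.3}$$
With $t_n=c/n$, the sequence $v_1=x_1$, $v_{n+1}=y_n$ satisfies
$$(1+t_n)v_{n+1}=t_nu+U_nv_n,\tag{3.4}$$
and $\|x_n-v_n\|\lesssim\|D_nv_n\|$.

Call this orbit $v^0$. For $j\ge1$, let $v^j$ be the solution of (3.4) that starts from $z_{2^j}$ at time $2^j$. Finally, put
$$\zeta=(1-c)^+,\qquad\kappa=\tfrac12\min\{c-\tfrac12,\tfrac12\}.$$
Then $0<\kappa\le1/4$ and $c-\zeta-3\kappa>0$. The proof has five steps.

**Step 1.** We control the path by a slowly varying function whose dyadic values are square-summable.

Put $z_\infty=q$ and $g(s)=\|z_s-u\|^2$. For $0<s<s'\le\infty$, (2.1) and (2.3) give
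$$\Big(\frac cs+\frac c{s'}\Big)\|z_s-z_{s'}\|^2+\|Dz_s-Dz_{s'}\|^2\le\Big(\frac cs-\frac c{s'}\Big)\big(g(s')-g(s)\big).\tag{3.5}$$
Thus $g$ is nondecreasing and bounded by $R^2$, $Dz_s\to0$, and
$$\|z_s-z_{s'}\|^2\le g(s')-g(s).\tag{3.6}$$

Define $\varepsilon(s)>0$ by
$$\varepsilon(s)^2=R^2s^{-2\kappa}+\sum_{j\in\mathbb Z}\min\{2^j/s,\ s/2^j\}^{2\kappa}\big(g(2^{j+1})-g(2^j)\big).$$
Directly from this definition,
$$\varepsilon(s)\le\max\{s/s',s'/s\}^{\kappa}\,\varepsilon(s'),\qquad\sum_{i\ge0}\varepsilon(2^i)^2\lesssim R^2.\tag{3.7}$$
Also $g(2s)-g(s/2)\lesssim\varepsilon(s)^2$, and $R/\sqrt n\le\varepsilon(n)$ for $n\ge1$. By (3.5) and the Cauchy–Schwarz inequality,
$$\sum_{n\le j<2n}\|z_{j+1}-z_j\|\lesssim\varepsilon(n).$$
Summing the increments of $Dz$ between the points $2^is$ gives
$$\|Dz_s\|\lesssim\sum_{i\ge0}\frac{\varepsilon(2^is)}{\sqrt{2^is}}\lesssim\frac{\varepsilon(s)}{\sqrt s}.\tag{3.8}$$
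Together with (3.3), this yields
$$\|\widehat U_nz_s-\widehat Uz_s\|\lesssim\frac{\varepsilon(n)}n\qquad(n/2\le s\le2n).\tag{3.9}$$

In Steps 2–4, fix an orbit $v=v^j$ with starting time $m=2^j$. It stays within distance $R$ of $q$. Write
$$e_n=\|v_n-z_n\|,\qquad\omega_n=\|D_nv_n\|,\qquad a_n=\sqrt{n(n+1)}\,\|v_{n+1}-v_n\|.$$

**Step 2.** We show that
$$e_n\lesssim\varepsilon(n)\quad(n\ge m),\qquad\sum_{n\ge m}\omega_n^2\lesssim R^2.\tag{3.10}$$

We have $(1+t_n)(v_{n+1}-z_n)=U_nv_n-Uz_n$. By (3.9), there is a constant $M_1$ with
$$(1+t_n)^2\|v_{n+1}-z_n\|^2+\|D_nv_n-Dz_n\|^2\le\big(e_n+M_1\varepsilon(n)/n\big)^2.\tag{3.11}$$
Put $f_n=M_1\varepsilon(n)/n+\|z_{n+1}-z_n\|$. Then
$$e_{n+1}\le\frac{e_n}{1+t_n}+f_n,\qquad\sum_{n\le i<2n}f_i\lesssim\varepsilon(n),\qquad e_m\lesssim\varepsilon(m).$$
Since $\prod_{l\le i<n}(1+t_i)^{-1}\lesssim(l/n)^c$, we obtain
$$e_n\lesssim\sum_{1\le2^i\le n}(2^i/n)^c\,\varepsilon(2^i)\lesssim\varepsilon(n).$$
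Returning to (3.11), we find a constant $M_2$ such that
$$\|D_nv_n-Dz_n\|^2\le e_n^2-e_{n+1}^2+M_2\varepsilon(n)f_n .$$
Summation, (3.7) and (3.8) prove the second part of (3.10).

**Step 3.** Put $\Phi_n=(1+t_n)\|v_{n+1}-u\|^2$. We show that
$$n\omega_n^2+|\Phi_n-g(n)|\lesssim\varepsilon(n)\big(\varepsilon(n)+a_n\big).\tag{3.12}$$

For $n/2\le s\le2n$, (3.4) and (3.9) give
$$v_n-U_nv_n=-\frac cn(v_n-u)+O\Big(\frac{a_n}n\Big),\qquad z_s-U_nz_s=-\frac cs(z_s-u)+O\Big(\frac{\varepsilon(n)}n\Big).$$
Also $\|v_n-z_s\|\lesssim\varepsilon(n)$. Applying (2.3) to $\widehat U_n$ and then using (2.1), we get
$$\|D_nv_n-D_nz_s\|^2+\Big(\frac cn-\frac cs\Big)\big(\|v_n-u\|^2-g(s)\big)\lesssim\frac{\varepsilon(n)(\varepsilon(n)+a_n)}n .$$

The choice $s=n$, together with (3.8) and (3.9), bounds $n\omega_n^2$. The choices $s=2n$ and $s=n/2$ bound $\|v_n-u\|^2-g(n)$ from above and from below. Finally,
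$$\big|\Phi_n-\|v_n-u\|^2\big|\lesssim\frac{R^2+Ra_n}n\le\varepsilon(n)\big(\varepsilon(n)+a_n\big).$$
This proves (3.12).

**Step 4.** We prove the velocity estimate
$$a_N\lesssim(N/m)^{\zeta+2\kappa}\,\varepsilon(N)\qquad(N\ge m).\tag{3.13}$$

First, $a_m\lesssim\varepsilon(m)$. For $m=1$, this follows from $a_1\lesssim R$. For $m>1$, it follows from $v_m=z_m$ and (3.9).

By (3.4) and (2.2),
$$\begin{aligned}\|U_{n+1}v_{n+1}-U_nv_n\|^2={}&(1+t_n)(1+t_{n+1})\|v_{n+2}-v_{n+1}\|^2\\&-(t_n-t_{n+1})(\Phi_{n+1}-\Phi_n).\end{aligned}$$
By (3.2), the left side is at most $(\|v_{n+1}-v_n\|+\delta_n\omega_n)^2$. Multiplying by $n(n+1)$ gives
$$\chi_na_{n+1}^2\le\big(a_n+\sqrt{n(n+1)}\,\delta_n\omega_n\big)^2+c(\Phi_{n+1}-\Phi_n),$$
where
$$\chi_n=\frac{(n+c)(n+1+c)}{(n+1)(n+2)}.$$

Let $G_1=1$ and $G_{n+1}=G_n\min\{1,\chi_n\}$. Then $G_n\asymp n^{-2\zeta}$ and $0\le G_n-G_{n+1}\lesssim G_{n+1}/n$. With
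$$b_n=\sqrt{G_n}\,a_n,\qquad\psi_n=\sqrt{G_nn(n+1)}\,\delta_n\omega_n,$$
we have
$$b_{n+1}^2\le(b_n+\psi_n)^2+cG_n(\Phi_{n+1}-\Phi_n).\tag{3.14}$$

Fix $N\ge m$, and put
$$B=\max_{m\le n\le N}b_n,\quad Q=\max_{m\le n\le N}\sqrt{G_n}\,\varepsilon(n),\quad Y=\sqrt{Q(Q+B)},\quad\ell=1+\log_2\frac Nm .$$
Write $r_n=\Phi_n-g(n)$. On $[m,N]$, (3.12) gives $G_n|r_n|\lesssim Y^2$ and $\psi_n\lesssim\sqrt n\,\delta_nY$. Each dyadic interval contributes $O(1)$ to $\sum\sqrt n\,\delta_n$, by (3.2). Hence
$$\sum_{m\le n<N}\psi_n\lesssim\ell Y .$$
For $m\le N'\le N$, a dyadic decomposition and summation by parts give, respectively,
$$\sum_{m\le n<N'}G_n\big(g(n+1)-g(n)\big)\lesssim\ell Q^2,\qquad\Big|\sum_{m\le n<N'}G_n(r_{n+1}-r_n)\Big|\lesssim\ell Y^2 .$$

Sum (3.14) up to an index at which $B$ is attained. Since $b_m\lesssim Q\le Y$, we obtain
$$B^2\lesssim\ell BY+\ell^2Y^2 .$$
Thus $B^2\lesssim\ell^2Q(Q+B)$, and so $B\lesssim\ell^2Q$. By (3.7), $a_N\lesssim\ell^2(N/m)^{\zeta+\kappa}\varepsilon(N)$, which implies (3.13).

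**Step 5.** We decompose the original orbit and conclude.

On $I_i=\{2^i,\dots,2^{i+1}-1\}$, write
$$v^0_n-z_{2^i}=\sum_{j=0}^if_n^j,$$
where $f_n^j=v_n^j-v_n^{j+1}$ for $j<i$, and $f_n^i=v_n^i-z_{2^i}$.

The recursion (3.4) contracts differences by the factor $(1+t_n)^{-1}$. Therefore (3.10), (3.7) and (3.13) give
$$\max_{n\in I_i}\|f_n^j\|\lesssim2^{-(c-\kappa)(i-j)}\varepsilon(2^i),$$
$$\sum_{n\in I_i}\|f_{n+1}^j-f_n^j\|\lesssim2^{(\zeta+2\kappa)(i-j)}\varepsilon(2^i).$$
Apply Lemma 2.4 to each $f^j$. The resulting bounds are summable in $j$, because $c-\zeta-3\kappa>0$. Hence
$$\mathcal V(v^0|_{I_i})+\max_{n\in I_i}\|v_n^0-z_{2^i}\|\lesssim\varepsilon(2^i).\tag{3.15}$$
In $L^2$, the same bound holds for $\|\max_{I_i}|v_n^0-z_{2^i}|\|$. Step 2 also gives $\sum\|x_n-v_n^0\|^2\lesssim R^2$. Now (3.7) proves (ii), and Lemma 2.1 proves strong convergence.

Let $\bar z_n=z_{2^i}$ for $n\in I_i$. By (3.6), $\mathcal V(\bar z)\le R$. Along any increasing list of indices, at most two increments enter or leave a given block $I_i$. Thus (3.15) gives
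$$\mathcal V(v^0-\bar z)^2\lesssim\sum_i\varepsilon(2^i)^2\lesssim R^2 .$$
Since $\mathcal V(x-v^0)^2\le4\sum\|x_n-v_n^0\|^2$, statement (i) follows.

In (iii), the limit mapping $U$ is order-preserving. Hence (iii) follows from (ii) and Lemma 2.3. □

We next show that no slower monotone approach to the limiting ratio is admissible. No condition is imposed on $\{\beta_n\}\subset[0,1]$.

**Theorem 3.3.** *Suppose that $\{\theta_n\}$ is monotone with limit $\theta$, and that $\sup_n\sqrt n\,|\theta_n-\theta|=\infty$. There are instances of Algorithm 3.1 of each of the following kinds. In all of them, $C=H$ is the $L^2$ space of a probability measure, $A$ is linear, $T$ is nonexpansive, every $S_n$ is order-preserving, and $0\le x_1=u\le1$.*

(i) *For any given $N$, we have $R>0$, and $\{x_n\}$ makes $N$ jumps of size $R/2$.*

(ii) *For any given $\epsilon>0$, we have $\int x_n\le\epsilon$ for all $n$, while $\limsup x_n=1$ almost everywhere. In particular, $\{x_n\}$ diverges outside a set of measure at most $\epsilon$.*

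*Proof.* By rescaling $A$ and $\lambda_n$, assume $2\alpha=1$. Put $\Theta=\sup\theta_n$. We construct a bump that is held in place until a chosen time $m$ and then travels across a quarter of a circle.

**Step 1.** We define the mappings.

On $\mathbb T=\mathbb R/\mathbb Z$, let $\tau_px=x(\cdot-p)$ and
$$\Gamma=\{x\in L^2(\mathbb T):x(s)\ge x(-s)\text{ for a.e. }0<s<1/2\}.$$
This is a closed convex cone and a sublattice. Its projection replaces $x(s)$ and $x(-s)$ by their mean whenever they are in the wrong order.

Fix a large integer $L$. Choose a smooth even function $0\le\varphi\le1$ that is nonincreasing on $[0,1/2]$, equals $1$ on $[-1/L,1/L]$, and vanishes outside $[-2/L,2/L]$. Write $\varphi_p=\tau_p\varphi$. Then
$$\varphi_p\in\Gamma\quad(0\le p\le\tfrac12),\qquad P_\Gamma\varphi_p=\tfrac12(\varphi_p+\varphi_{-p})\quad(-\tfrac12\le p\le0).\tag{3.16}$$

For an integer $m$, put $h=\lceil m/L\rceil$ and $d_m=|\theta_{m+h}-\theta_m|$. The numbers $\sqrt m\,d_m$ are unbounded. Otherwise, summing along the geometrically increasing sequence generated by $m\mapsto m+\lceil m/L\rceil$ would give $|\theta_m-\theta|=O(m^{-1/2})$.

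From now on, let $m\to\infty$ along indices with $\sqrt m\,d_m\to\infty$. Set
$$\eta=\frac1{(1-k'')\,h\,d_m},$$
so that $m\eta^2\to0$. Choose $\omega=\pm\eta$ so that
$$\nu_n:=(1-k_n)\,\omega\,(\theta_n-\theta_m)$$
is nonpositive for $n\le m$ and nonnegative for $n\ge m$. Define
$$A=I-\tau_\omega,\qquad T=\tau_{-\theta_m\omega}P_\Gamma,\qquad x_1=u=\varphi .$$
These mappings have the required properties, and $0\in\Omega$. Each $S_n$ is also nonexpansive in the supremum norm.

In Steps 2 and 3, $O$-terms refer to that norm, with constants independent of $m$ and $n$. We repeatedly use Taylor's formula in the form
$$(1-t)\varphi_p+t\varphi_{p'}=\varphi_{(1-t)p+tp'}+O(|p-p'|^2)\qquad(0\le t\le1).\tag{3.17}$$

**Step 2.** We show that $x_m=\varphi_\eta+O(\eta+m\eta^2)$.

Let $J=[-(\Theta+1)\eta,\ \eta]$. For $p\in J$, (3.16) and (3.17) give
$$S_n\varphi_p=\varphi_{s_n(p)}+O(\eta^2),\qquad s_n(p)=p+\nu_n+(1-k_n)\max\{-p-\lambda_n\omega,\,0\}.$$
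The function $s_n$ is nondecreasing. For $n\le m$, we have $-(1-k_n)\Theta\eta\le\nu_n\le0$. Hence $s_n(p)\le p$ at the right endpoint of $J$, and $s_n(p)\ge p$ at the left endpoint. Thus $s_n(J)\subset J$.

The interval $J$ contains $0$, so it is also preserved by the convex combinations in (3.1). By (3.17) and induction, $x_m=\varphi_p+O(m\eta^2)$ for some $p\in J$. This proves the claim.

**Step 3.** We follow the bump after time $m$.

Put
$$p_n=\eta+\sum_{m\le j<n}(1+\beta_j)\nu_j .$$
These positions are nondecreasing, with increments at most $2\Theta\eta$. Let $m'$ be the first index with $p_{m'}>1/4$. The choice of $\eta$ gives $\sum_{m+h\le j<m+2h}\nu_j\ge1$, so $m'\le m+2h$.

Suppose that $\xi$ is a convex combination of bumps $\varphi_p$ with $\eta\le p\le1/3$. For large $m$, (3.16) gives $(I-\lambda_nA)\xi\in\Gamma$. The projection is then inactive, and (3.17) gives
$$S_n\xi=\tau_{\nu_n}\xi+O(\eta^2).$$
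Define $\xi_m=\varphi_\eta$ and
$$\xi_{n+1}=\tau_{\beta_n\nu_n}\big(\alpha_n\varphi_\eta+(1-\alpha_n)\tau_{\nu_n}\xi_n\big).$$
Each $\xi_n$ is a convex combination of bumps with positions in $[\eta,p_n]$. For $m\le n<m'$, we therefore have
$$\|x_{n+1}-\xi_{n+1}\|_\infty\le(1-\alpha_n)\|x_n-\xi_n\|_\infty+O(\alpha_n\eta+\eta^2).$$

It follows that $x_n=\xi_n+O(\eta+m\eta^2)$ for $m\le n\le m'$. In this range, the weight of $\varphi_{p_n}$ in $\xi_n$ is at least $\prod_{m\le j<n}(1-\alpha_j)\ge1-2ch/m$. We can thus fix $m\ge L$ so large that $p_m$ and all the increments of $p_n$ are at most $1/L$, and
$$\|x_n-\varphi_{p_n}\|_\infty\le\frac{2c+1}L\qquad(m\le n\le m').\tag{3.18}$$

**Step 4.** We prove (i).

Select times in $[m,m']$ whose successive positions differ by between $4/L$ and $5/L$. At least $L/20-2$ such differences are available, and the corresponding bumps are orthogonal. Since $\|\varphi\|^2\ge2/L$, (3.18) shows that the selected increments have norm at least
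$$\sqrt2\,\|\varphi\|-\frac{2(2c+1)}L\ge\|\varphi\|$$
for large $L$. As $0\in\Omega$ and $\varphi\notin\Omega$, we have $0<R\le2\|\varphi\|$. This proves (i).

**Step 5.** We prove (ii).

Choose large integers $L_j$ with $\sum_j4/L_j\le\epsilon$. Let $\varphi^j,m_j,\omega_j,x_n^j$ be the objects constructed above for $L=L_j$.

Give $\mathbb T^{\mathbb N}$ its product probability measure. Let $\Gamma_\infty$ be the set of $L^2$ functions that satisfy the inequality defining $\Gamma$ in each coordinate separately. It is a closed convex sublattice, invariant under addition of constants. Hence its projection preserves order and integrals.

On functions of the single coordinate $s_j$, this projection agrees with $P_\Gamma$. Indeed, projecting onto the $j$th constraint alone already produces an element of $\Gamma_\infty$.

Using translations of $\mathbb T^{\mathbb N}$, set
$$A=I-\tau_{(\omega_j)_j},\qquad T=\tau_{(-\theta_{m_j}\omega_j)_j}P_{\Gamma_\infty},\qquad x_1(s)=u(s)=\sup_j\varphi^j(s_j).$$
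Then $0\in\Omega$, $0\le x_n\le1$, and $\int x_n=\int u\le\epsilon$. Order preservation gives $x_n(s)\ge x_n^j(s_j)$ for every $j$.

Almost every $s$ has $s_j\in[0,1/4]$ for infinitely many $j$. For each such $j$, (3.18) provides an index $n\ge L_j$ with
$$x_n(s)\ge1-\frac{2c+1}{L_j}.$$
Thus $\limsup x_n=1$ almost everywhere. Fatou's lemma gives the last assertion. □

Together, the two theorems give an exact criterion.

**Corollary 3.4.** *Fix $\alpha$, $k$ and the control parameters. Let $\beta_n$ be constant, and let $\{\lambda_n\}$ and $\{k_n\}$ be both nondecreasing or both nonincreasing. Put $\theta=\lim\theta_n$. For Algorithm 3.1, the following are equivalent.*

(a) $|\theta_n-\theta|=O(n^{-1/2})$.

(b) *There is an $M$ such that $\mathcal V(\{x_n\})\le MR$ for all instances.*

(c) *For each $\epsilon>0$, the number of jumps of size $\epsilon R$ is bounded over all instances with $R>0$.*

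(d) *For every instance on $L^2$ with order-preserving $S_n$, the iterates converge almost everywhere.*

*Proof.* Under these hypotheses, $\theta_n$ is monotone and $|\theta_n-\theta|\asymp\Delta_n$. By Theorem 3.2, (a) implies (b) and (d). Clearly (b) implies (c). If (a) fails, Theorem 3.3 shows that (c) and (d) fail. □

The order hypothesis in Theorem 3.2(iii) can be replaced by a very weak rate of norm convergence. The next result is a nonlinear counterpart of Gaposhkin's iterated-logarithm condition [6].

**Corollary 3.5.** *Let $H=L^2$ and $\Delta_n=O(n^{-1/2})$. If Algorithm 3.1 satisfies $\|x_n-q\|=O((\log\log n)^{-p})$ for some $p>2$, then $x_n\to q$ almost everywhere.*

*Proof.* Put $Z_i=z_{2^i}$ and $g_i=g(\infty)-g(2^i)$. The numbers $g_i$ are nonincreasing, and $g_i\le2R\|Z_i-q\|$. By Theorem 3.2(ii), each interval $[2^{r-1},2^r]$ contains an $i$ with $\|x_{2^i}-Z_i\|=O(2^{-r/2})$. Thus $g_{2^r}=O(r^{-p})$. By (3.6), $\sum_r\|Z_{2^r}-q\|^2<\infty$.

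We now use the Rademacher–Menshov argument. Each initial segment of $[2^r,2^{r+1}]$ is a union of dyadic intervals, with at most one of each of $r+1$ lengths. For each length, the squared norms of the increments sum to at most $g_{2^r}-g_{2^{r+1}}$, by (3.6). Hence
$$\Big\|\max_{2^r\le i\le2^{r+1}}|Z_i-Z_{2^r}|\Big\|^2\le(r+1)^2(g_{2^r}-g_{2^{r+1}}).$$
The right side is summable because $p>2$. Thus $Z_i\to q$ almost everywhere, and Theorem 3.2(ii) completes the proof. □

Finally, we return to (1.1), with a smallness restriction on the outer mappings.

**Corollary 3.6.** *Let $H=L^2$, let every $S_n$ be order-preserving, and let $\Delta_n\le K/\sqrt n$. There is a $\rho_0\in(0,1)$, with the same dependence as $M$, for which the following holds.*

*Suppose that $V_1=\gamma V$ and $V_2=I-\mu F$ are order-preserving on $H$, with Lipschitz constants whose sum is $\rho\le\rho_0$. Run (1.1) with any weights $\alpha_n'\in[0,1]$ such that $n\alpha_n'\to c$. Then $\sup_n|x_n|\in L^2$, and $\{x_n\}$ converges almost everywhere and in norm to the unique $q^*\in\Omega$ satisfying*
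$$\langle(\mu F-\gamma V)q^*,p-q^*\rangle\ge0\qquad(p\in\Omega).$$

*Proof.* The point $q^*$ is the fixed point of the contraction $P_\Omega(V_1+V_2)$. Put $h_n=V_1x_n+V_2S_nx_n$. The iteration is (3.1) with the variable anchor
$$u_n=h_n+(\alpha_n'/\alpha_n-1)(h_n-S_nx_n).$$
Summing (2.4) gives, for every $w\in H$,
$$\big\|\sup_{n\ge m}|S_nw-Sw|\big\|\lesssim m^{-1/2}\|w-q^*\|.\tag{3.19}$$

Let $Z_N=\max_{n\le N}|x_n-q^*|$ and $Y_N=\max_{n\le N}|u_n-q^*|$. Order preservation and (3.19), applied to $q^*\pm Z_N$, give
$$\big\|\max_{n\le N}|S_nx_n-q^*|\big\|\lesssim\|Z_N\|,\qquad\big\|\max_{n\le N}|h_n-(V_1+V_2)q^*|\big\|\lesssim\rho\|Z_N\|.$$
Since $|\alpha_n'/\alpha_n-1|\le\rho_0$ for all large $n$, we get $\|Y_N\|\lesssim\rho_0\|Z_N\|+M_3$, with $M_3$ independent of $N$.

For $n\le N$, the point $x_n$ lies between the orbits of (3.1) that start at $x_1$ and have anchors $q^*\pm Y_N$. Theorem 3.2(iii) therefore gives
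$$\|Z_N\|\lesssim\|Y_N\|+\|x_1-q^*\|.$$
For sufficiently small $\rho_0$, these estimates bound $\|Z_N\|$ uniformly in $N$. Thus $\{x_n\}$, $\{S_nx_n\}$ and $\{h_n\}$ are dominated in $L^2$.

The functions $w_m=q^*\vee\sup_{n\ge m}x_n$ decrease to some $w\in H$. For $n\ge m$,
$$u_n\le\bar u_m:=V_1w_m+V_2\Big(\sup_{j\ge m}S_jw_m\Big)+\sup_{j\ge m}|u_j-h_j|.$$
By (3.19), $\bar u_m\to V_1w+V_2Sw$ in norm.

From time $m$ on, $x_n$ lies below the orbit of (3.1) with anchor $\bar u_m$ that starts from $x_m$. That orbit differs by $O(n^{-c})$ in norm from one started at time $1$. These differences are square-summable, so it converges almost everywhere to $P_\Omega\bar u_m$. Hence
$$0\le w-q^*\le|P_\Omega\bar u_m-q^*|.$$
Letting $m\to\infty$ gives $\|w-q^*\|\le\rho\|w-q^*\|$. Thus $w=q^*$, and $\limsup x_n\le q^*$ almost everywhere.

The same argument with the order reversed gives $\liminf x_n\ge q^*$. Dominated convergence then gives convergence in norm. □

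**Remark 3.7.**

1) Let $k_n$ and $\beta_n<1$ be constant, and take $\lambda_n=\lambda'+(\lambda''-\lambda')n^{-\sigma}$ with $\lambda'<\lambda''$. The control conditions of [10] hold for every $\sigma>0$. Properties (b)–(d) of Corollary 3.4 hold exactly when $\sigma\ge1/2$.

2) The estimates for (3.4) use only (3.2), (3.3), the nonexpansiveness of $\widehat U_n$ and $\widehat U$, and a common fixed point set on which $D_n$ and $D$ vanish. They apply to any nonautonomous Halpern iteration with these properties and the same weights.

3) We do not obtain a necessary and sufficient condition for each individual oscillating parameter sequence. We also leave open the case in which $\theta_n$ is constant but $\Delta_n$ decays slowly, and the case of weights that are not of order $1/n$.
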